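# Value Decomposition Beyond the Square-Root Barrier for Index Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the Q-function of an $N$-armed restless bandit under an index policy can be approximated by a sum of single-arm functions. The best known error bound, from the theory of Markov entanglement, is $O(\sqrt N)$ for homogeneous finite-state arms. A constant function attains the same order. We show that charging all arms one common price for activation removes this barrier. For fully heterogeneous arms on general state spaces, the priced decomposition has error $O(1)$ under mixing, margin and stability conditions, and this order is optimal. In the setting of the earlier bound its error is exponentially small, whereas the usual local decomposition has error $\Omega(\sqrt N)$ unless an explicit coefficient vanishes. In that setting, a plug-in estimate from a single time step already has $O(1)$ error up to a constant shift. The proofs transfer a drift identity from independent arms to the coupled system and choose the price so that the transfer error cancels to first order.

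**Keywords:** Value decomposition, multi-agent reinforcement learning, restless bandits, drift transfer.

## 1 Introduction

Reinforcement learning with many agents often relies on *value decomposition*, which approximates the value function of the system by a sum of single-agent functions. This technique underlies value-decomposition networks [Sunehag et al., 2018] and deployed ride-hailing dispatchers [Azagirre et al., 2024]. A basic model in which to study it is the *restless bandit* (RB) [Whittle, 1988]. There are $N$ arms, each a Markov decision process, and a fixed number must be activated at every step. An *index policy* scores each arm by its own state and activates the arms with the highest scores.

Competition for the budget makes the Q-function of an index policy non-additive. Chen and Peng [2025] introduced *Markov entanglement* to quantify this effect. For homogeneous finite-state arms, under global-attractor and non-degeneracy conditions, they proved that the sum of locally defined Q-functions has error $O(\sqrt N)$. This is small compared with the Q-function itself, which has order $N$. However, a constant function also has error $O(\sqrt N)$ under those conditions (Section 8.1). The bound therefore does not show that a decomposition captures how value depends on the state. It leaves the following question open:

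> *What is the true order of the value decomposition error for index policies, and which decomposition attains it?*

We settle this question for the model of Chen and Peng, and also for fully heterogeneous arms. The table gives errors for the total reward of all $N$ arms.

| Setting | Previous bound | This paper |
|---|---|---|
| Homogeneous, local decomposition | $O(\sqrt N)$ | $\Omega(\sqrt N)$ unless an explicit coefficient is zero |
| Homogeneous, best decomposition | $O(\sqrt N)$ | $e^{-\Omega(N)}$ |
| Fully heterogeneous, best decomposition | no rate known to us | $O(1)$, and this is tight |
| No margin condition, best decomposition | no lower bound known to us | $\Omega(\sqrt N)$ on some instance |

The upper bounds use one construction. Each arm is evaluated in isolation and pays a price $\lambda$ per activation. The number of activations is fixed, so the price has no effect on the true system. It does affect the decomposition, and we select the price at which the arms at the activation cutoff are indifferent on average.

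Our method comes from Wu et al. [2026], who study the sample complexity of weakly-coupled MDPs. They replace the implicit value function of the $N$-armed system by an explicit function and transfer its drift between two models. They also show that a budget-corrected single-arm matrix governs both stability and sensitivity. We transfer drift between a decoupled and a coupled system, and use the budget correction to cancel the leading error. Heterogeneous arms have no common finite-dimensional linearization. For them we prove a second-order estimate for selecting the top $M$ arms, and replace the matrix by a scalar power series.

## 2 Related Work

Three lines of work are closest to ours.

*Theory of value decomposition.* Wang et al. [2021] and Dou et al. [2022] analyze fitted Q-iteration with additive function classes. Chen and Peng [2025] give the $O(\sqrt N)$ bound above, which to our knowledge is the best available for general index policies. Lagrangian relaxation gives additive upper bounds on the *optimal* value [Whittle, 1988, Adelman and Mersereau, 2008]. We evaluate a given, possibly suboptimal, policy, and our price is in general not the optimal Lagrange multiplier.

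*Asymptotics of index policies.* The global-attractor condition goes back to Weber and Weiss [1990]. Gast et al. [2023] obtain exponentially small optimality gaps from local linearity of the mean dynamics. Hong et al. [2024] remove the attractor condition by changing the policy, and Hong et al. [2026] treat multiple constraints. Our exponential bound rests on the same local linearity. Its additive function is a discounted version, for an arbitrary priority order, of the dual solution constructed by Wu et al. [2026]. For heterogeneous arms, Zhang et al. [2025] control the system through projections onto propagated test functions, an idea we use in Lemma 7.1. These papers bound optimality gaps rather than decomposition errors.

*Interference through a cutoff.* Corrections by an average effect at the margin appear in the analysis of one-shot market experiments [Munro et al., 2021] and one-shot index-based allocation [Boehmer et al., 2024]. Our price is a dynamic counterpart, which also accounts for the effect of an activation on later demand for the budget.

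## 3 Problem Setup

**General notation.** We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_\infty$ for the supremum norm of a function, and $|\cdot|_1$ for the $\ell_1$ norm of a vector. The integral of $\varphi$ against $\mu$ is $\mu(\varphi)$. A *family* $\varphi=(\varphi_i)_{i\le N}$ has one function per arm, and operators act on it arm by arm. Positive constants $C,c$ may change between lines and never depend on $N$.

### 3.1 Restless Bandits and Index Policies

Arm $i$ has a standard Borel state space, actions $a\in\{0,1\}$, a kernel $P_i(\cdot\mid s,a)$, a reward $r_i(s,a)\in[0,1]$, and a real index $\nu_i(s)$. Given the actions, the arms move independently.

At each step the policy activates the $M=\alpha N$ arms with the largest indices, where $1\le M\le N-1$. Ties are broken by fresh independent uniform *tags*, so arms are sorted by the pair (index, tag).

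The process $X_t=(S_{i,t},A_{i,t})_{i\le N}$ is a Markov chain. We assume it has a stationary law, fix any one, and take $(X_t)_{t\in\mathbb Z}$ stationary. For homogeneous arms we take this law to be exchangeable, which is automatic when it is unique. For $\gamma\in(0,1)$, the Q-function is

$$Q(X_0)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\sum_i r_i(S_{i,t},A_{i,t})\,\Big|\,X_0\Big].$$

### 3.2 Value Decomposition

As in Chen and Peng [2025], errors are measured under the stationary law. The best possible error is

$$\mathcal E^\star=\inf_{f_1,\dots,f_N}\Big\|Q(X_0)-\sum_i f_i(S_{i,0},A_{i,0})\Big\|_2,$$

where the $f_i$ are square integrable.

The *local decomposition* is $Q^{\rm loc}=\sum_iQ_i^{\rm loc}$, where

$$Q_i^{\rm loc}(s,a)=r_i(s,a)+\gamma\,\mathbb E\big[Q_i^{\rm loc}(S_{i,1},A_{i,1})\mid S_{i,0}=s,\ A_{i,0}=a\big]. \tag{1}$$

It is the fixed point of temporal-difference (TD) learning run separately on each arm. Chen and Peng's bound is $\|Q-Q^{\rm loc}\|_1=O(\sqrt N/(1-\gamma)^2)$.

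Alternatively, one can run TD on the total reward with the additive function class, as value-decomposition networks do. Let $Q^{\rm TD}$ be the fixed point of the Bellman operator projected onto the closure of this class. That operator is a $\gamma$-contraction in $L^2$ [Tsitsiklis and Van Roy, 1997]. Pythagoras gives $\|Q-Q^{\rm TD}\|_2^2\le(\mathcal E^\star)^2+\gamma^2\|Q-Q^{\rm TD}\|_2^2$, so

$$\|Q-Q^{\rm TD}\|_2\le \mathcal E^\star/\sqrt{1-\gamma^2}. \tag{2}$$

## 4 Decomposition via a Common Price with Reference Policies

Give arm $i$ a *reference policy* that activates state $s$ with probability $\pi_i(s)$, ignoring the budget. Let $\bar P_i$ be the induced kernel. Write $P_i\varphi(s,a)$ for the expectation of $\varphi$ at the next state, and set

$$\xi_i\varphi(s)=P_i\varphi(s,1)-P_i\varphi(s,0).$$

For a price $\lambda$, let $q_i^\lambda$ and $v_i^\lambda$ be the Q-function and value function of $\pi_i$ for the reward $r_i(s,a)-\lambda(a-\alpha)$. The *advantage* is $g_i^\lambda(s)=q_i^\lambda(s,1)-q_i^\lambda(s,0)$. These satisfy

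$$q_i^\lambda(s,a)=r_i(s,a)-\lambda(a-\alpha)+\gamma P_iv_i^\lambda(s,a)=v_i^\lambda(s)+(a-\pi_i(s))\,g_i^\lambda(s). \tag{3}$$

The *priced decomposition* is

$$Q^\lambda(X_0)=\sum_i q_i^\lambda(S_{i,0},A_{i,0}).$$

A superscript ${\rm c}$ denotes the same objects for the reward $a-\alpha$. Thus $q^\lambda=q^0-\lambda q^{\rm c}$ and $g^\lambda=g^0-\lambda g^{\rm c}$, and two policy evaluations per arm give the decomposition for every price.

## 5 Main Results

### 5.1 Main Results for Fully Heterogeneous Arms

Fix constants $B\ge1$ and $\beta\in(0,1)$. Given a nominal cutoff $\tau$, take the reference policies $\pi_i(s)=\mathbb I\{\nu_i(s)>\tau\}$.

**Assumption 1 (Single-arm mixing and budget balance).** Each $\bar P_i$ has an invariant law $\mu_i$ such that $\|\bar P_i^k\varphi-\mu_i(\varphi)\|_\infty\le B\beta^k\|\varphi\|_\infty$ for all $k\ge0$ and bounded $\varphi$. Moreover, $|\sum_i\mu_i(\pi_i)-M|\le B\sqrt N$.

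Define the excess demand and its normalized size by

$$Z_t=\sum_i\pi_i(S_{i,t})-M,\qquad \epsilon_p=\frac{\|Z_0\|_p}{N}+\frac1{\sqrt N}.$$

Exactly $|Z_t|$ arms deviate from their reference policies at time $t$. We call them *displaced*.

We next define averages at the cutoff. Let $\mathcal G_i$ consist of the functions

$$g=c_1+c_2\big(r_i(\cdot,1)-r_i(\cdot,0)\big)+\xi_i\varphi,\qquad |c_1|,\ |c_2|,\ \|\varphi\|_\infty\le1.$$

For $g$ in the span of $\mathcal G_i$, put

$$G_{i,s,a}^g(u)=\int g(s')\,\mathbb I\{\nu_i(s')>u\}\,P_i(ds'\mid s,a),\qquad b_i[g](s,a)=-(G_{i,s,a}^g)'(\tau),$$

when the derivative exists. Let $y_i$ be the law of $(s,\pi_i(s))$ for $s\sim\mu_i$. The *marginal mean* of a family $g$ is

$$\langle g\rangle=\frac{\sum_i y_i(b_i[g_i])}{\sum_i y_i(b_i[1])}.$$

It is linear in $g$. Since $|b_i[g_i]|\le\|g\|_\infty b_i[1]$, it satisfies $|\langle g\rangle|\le\|g\|_\infty$.

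The family $\kappa_k=\xi\bar P^{k-1}\pi$ is the effect of activating an arm on its demand $k$ steps later. Set

$$\chi(z)=1+\sum_{k\ge1}\langle\kappa_k\rangle z^k.$$

**Assumption 2 (Margin).** One of the following holds.

- **(Smooth index)** For all $i,s,a$ and $g\in\mathcal G_i$, the function $G^g_{i,s,a}$ is differentiable on $[\tau-1/B,\tau+1/B]$. Its derivative there is bounded by $B$ and is $B$-Lipschitz. Also $\sum_iy_i(b_i[1])\ge N/B$ and $|\chi(\gamma)|\ge1/B$. In this case set
$$\lambda^\star=\langle g^0\rangle/\chi(\gamma).$$
- **(Whittle index)** Each $\nu_i$ is a Whittle index: for the isolated arm with price $\lambda$, activation is optimal in $s$ if $\lambda\le\nu_i(s)$, and passivity is optimal if $\lambda\ge\nu_i(s)$. Also $|\tau|\le B$, and for $0<u\le1/B$,
$$\min\Big\{\sum_i\mu_i(\tau<\nu_i\le\tau+u),\ \sum_i\mu_i(\tau-u<\nu_i\le\tau)\Big\}\ge \frac{Nu}{B}-B\sqrt N.$$
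In this case set $\lambda^\star=\tau$.

The smoothness and density conditions of the first case hold for arbitrary arms if bounded indices receive fresh Gaussian noise of fixed variance and $\tau$ is bounded. The noise is then treated as part of the state. The second case needs no densities and allows finite-state arms that are all different.

To state stability, consider the *fluid process* $(\tilde S_{i,t})$ started from a given joint state. Its arms evolve independently. At time $t$, an arm is active when its (index, tag) pair exceeds a deterministic threshold, chosen so that $M$ arms are active in expectation.

**Assumption 3 (Stability).** One of the following holds.

- **(Small gain)** $\sum_{k\ge1}\|\kappa_k\|_\infty\le1-1/B$.
- **(Stable attractor)** The index is smooth, and $|\chi(z)|\ge1/B$ for all complex $|z|\le1$. There is a sequence $\omega_t\to0$ such that, from every joint state,
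$$\Big|\mathbb E\sum_i\pi_i(\tilde S_{i,t})-M\Big|\le\omega_tN+B\sqrt N\quad\text{for all }t.$$

Small gain involves only single-arm quantities. For example, it holds if an action changes the next-state law by at most $d$ in total variation, each $\bar P_i$ has Dobrushin coefficient at most $\beta$, and $d/(1-\beta)\le1-1/B$. For a smooth index, either case implies the requirement $|\chi(\gamma)|\ge1/B$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $m=1$ for a smooth index and $m=2$ for a Whittle index.*

*(a) There is a constant $C$ depending only on $B$ and $\beta$ such that*

$$\|Q-Q^{\lambda^\star}\|_2\le\frac{C}{(1-\gamma)^m}\,N\epsilon_8^2.$$

*(b) If Assumption 3 also holds, then $\epsilon_8\le C/\sqrt N$, and hence*

$$\mathcal E^\star\le\|Q-Q^{\lambda^\star}\|_2\le\frac{C}{(1-\gamma)^m}.$$

*Here $C$ depends only on $B$, $\beta$ and $(\omega_t)$.*

Part (a) does not require Assumption 3. It says that the error per arm is *quadratic* in the fraction of displaced arms. Part (b) bounds the total error independently of the number of arms and of the sizes of their state spaces.

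### 5.2 Main Results for Homogeneous Arms

Now let all arms share a finite state space, a kernel $P$, a reward $r$ and an injective index $\nu$, with $\alpha$ fixed. Distributions are row vectors. For a state distribution $x$, let $Y(x)$ be the state-action distribution that activates the mass $\alpha$ with the highest indices. The mean dynamics is $\Psi(x)=Y(x)P$. We use the two conditions of Chen and Peng [2025].

**Assumption 4.**

- **(Global attractor)** There is a distribution $\mu$ with $\sup_x|\Psi^t(x)-\mu|_1\to0$.
- **(Non-degeneracy)** For $y=Y(\mu)$, some state $\tilde s$ has $y(\tilde s,0)>0$ and $y(\tilde s,1)>0$.

Let $\pi$ equal $1$ on states ranked above $\tilde s$, equal $0$ on states ranked below it, and equal $y(\tilde s,1)/\mu(\tilde s)$ at $\tilde s$. Following Wu et al. [2026], define the budget correction $W$ and the matrix $\Gamma$ by

$$(Wf)(s)=\pi(s)f(s,1)+(1-\pi(s))f(s,0)-(\pi(s)-\alpha)\big(f(\tilde s,1)-f(\tilde s,0)\big),\qquad \Gamma=WP.$$

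Lemma 8.1 shows that $I-\gamma\Gamma$ is invertible. Set

$$h=(I-\gamma\Gamma)^{-1}Wr,\qquad \lambda^\star=r(\tilde s,1)-r(\tilde s,0)+\gamma\,\xi h(\tilde s), \tag{4}$$

$$\sigma^2=\sum_{s,a}y(s,a)\operatorname{Var}_{P(\cdot\mid s,a)}(Wq^{\rm c}).$$

If the marginal mean is read as evaluation at $\tilde s$, the matrix determinant lemma gives $\det(I-z\Gamma)=\chi(z)\det(I-z\bar P)$ for $|z|<1$. Thus the condition on $\chi$ in Assumption 3 is the heterogeneous counterpart of the local stability condition of Hong et al. [2024].

**Theorem 2.** *Suppose Assumption 4 holds.*

*(a) There are $C,c>0$ independent of $N$ and $\gamma$ such that*

$$\mathcal E^\star\le\|Q-Q^{\lambda^\star}\|_2\le\frac{Ce^{-cN}}{1-\gamma}.$$

*(b) For every fixed $\gamma$,*

$$\liminf_{N\to\infty}\frac{\|Q-Q^{\rm loc}\|_1}{\sqrt N}\ge\sqrt{2/\pi}\;|\lambda^\star|\,\sigma.$$

The number $\sigma$ does not depend on $r$. The price is linear in $r$ and equals $1$ for $r(s,a)=a$. So when $\sigma>0$, Chen and Peng's bound on the local decomposition is tight for all rewards outside a hyperplane. By (2), TD on the total reward has an exponentially accurate fixed point on these same instances.

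**An example.** Take two states with $\nu(1)>\nu(2)$, and let $\alpha=1/4$ and $\gamma=9/10$. The next state is $1$ with probability $1$ from $(1,1)$, probability $1/2$ from $(1,0)$, and probability $1/4$ from state $2$. Let $r(1,1)=3/4$, $r(2,1)=1$ and $r(\cdot,0)=0$.

The mass in state $1$ evolves by $x\mapsto\frac14+\frac x4+\frac12\min\{x,\frac14\}$, so Assumption 4 holds with $\mu(1)=1/2$. Here $Wr$ is constant, so $\lambda^\star=3/4$. Also $Wq^{\rm c}=\gamma\Gamma v^{\rm c}$ is not constant, so $\sigma>0$. The advantages are

$$g^0=(93/88,\ 1),\qquad g^{\lambda^\star}=(0,\ 1/4).$$

The unpriced advantages endorse the current order, which asymptotically earns $3M/4$ per step. The priced advantages recommend the reverse order, which earns $M$.

**Learning by plug-in.** Suppose we observe $X_0,\dots,X_n$ and know $r$, $\nu$ and $\alpha$. Estimate $\tilde s$ by the state of the $M$-th ranked arm at time $0$. This determines $W$, which does not depend on the value $\pi(\tilde s)$. Let $\widehat P$ be the empirical kernel from all $Nn$ single-arm transitions, with arbitrary distributions in unobserved rows. Put

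$$\widehat h=(I-\gamma W\widehat P)^{-1}Wr,\qquad \widehat Q=\sum_i(r+\gamma\widehat P\widehat h)(s_i,a_i),$$

with $\widehat h=0$ if the matrix is singular.

**Theorem 3.** *Suppose Assumption 4 holds and $\mu$ has full support, and fix $\gamma$. There are $C,c>0$ such that, for $\eta\in(0,1)$ and $Nn\ge C\log(2/\eta)$, with probability at least $1-\eta-Ce^{-cN}$,*

$$\inf_{b\in\mathbb R}\|Q-\widehat Q-b\|_2\le C\sqrt{\frac{\log(2/\eta)}{n}}+Ce^{-cN}.$$

*The norm is taken over a fresh stationary sample.*

The shift $b$ does not affect comparisons between states or actions. Up to this shift, one time step of data gives $O(1)$ error, while the local decomposition can have $\Omega(\sqrt N)$ error with unlimited data.

### 5.3 Lower Bounds for All Decompositions

**Theorem 4.** *There are two fixed single-arm models with the following properties for every even $N$ and $M=N/2$.*

*(a) The first satisfies Assumptions 1–3, including both cases of Assumption 2, and has $\mathcal E^\star\ge\gamma/192$.*

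*(b) The second has four states, satisfies Assumption 1 and small gain, and has $\mathcal E^\star\ge c\gamma\sqrt N$ for a universal $c>0$.*

Thus the order in $N$ in Theorem 1(b) is optimal, and the margin assumption cannot be dropped.

## 6 A Drift-Transfer Framework for Value Decomposition

Both upper bounds follow the two-step scheme of Wu et al. [2026].

**Step 1: Drift in the decoupled system.** If every arm follows its reference policy, the explicit function $Q^\lambda$ solves the priced Bellman equation exactly, by (3). At a feasible joint action the charges sum to zero, because $\sum_i(A_{i,t}-\alpha)=0$.

**Step 2: Drift transfer.** In the coupled system, the drift changes only through arms that deviate from their reference policies. For a family $g$, define

$$R_t(g)=\sum_i\big(A_{i,t}-\pi_i(S_{i,t})\big)\,g_i(S_{i,t}).$$

**Lemma 6.1.** *For any reference policies and any price $\lambda$,*

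$$\|Q-Q^\lambda\|_2\le\frac{\gamma}{1-\gamma}\,\big\|\mathbb E[R_1(g^\lambda)\mid X_0]\big\|_2.$$

*Proof.* Sum the first expression in (3) over the arms at time $0$, and the second at time $1$. This gives

$$Q^\lambda(X_0)=\sum_ir_i(S_{i,0},A_{i,0})+\gamma\,\mathbb E\big[Q^\lambda(X_1)-R_1(g^\lambda)\mid X_0\big].$$

Subtract this from the Bellman equation for $Q$. Stationarity and Jensen's inequality yield

$$\|Q-Q^\lambda\|_2\le\gamma\|Q-Q^\lambda\|_2+\gamma\,\|\mathbb E[R_1(g^\lambda)\mid X_0]\|_2.\qquad\square$$

Typically about $\sqrt N$ arms are displaced, so bounding $R_1$ term by term gives only $O(\sqrt N)$. However, the displaced arms lie near the cutoff, and $\lambda^\star$ makes their advantage vanish there, either exactly or on average.

## 7 Proof of Theorem 1

**Proof roadmap.** Lemma 7.1 bounds every additive statistic of the state in terms of the displacement. Lemma 7.2 shows that, for a family with zero marginal mean, the transfer error is quadratic in three such statistics. This gives part (a) for smooth indices, and the Whittle case uses a pointwise bound on the advantage instead. For part (b), Lemma 7.2 turns the dynamics of $Z_t$ into a stable linear recursion with a quadratic remainder.

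### 7.1 Additive Statistics

For a family $\varphi$ of functions of the state, let

$$L_t(\varphi)=\sum_i\big(\varphi_i(S_{i,t})-\mu_i(\varphi_i)\big),\qquad U_t(\varphi)=L_t(\varphi)-\mathbb E[L_t(\varphi)\mid X_{t-1}].$$

**Lemma 7.1.** *Suppose Assumption 1 holds, $\|\varphi\|_\infty\le1$ and $2\le p\le16$. Then*

$$L_t(\varphi)=\sum_{k\ge0}U_{t-k}(\bar P^k\varphi)+\sum_{k\ge1}R_{t-k}(\xi\bar P^{k-1}\varphi), \tag{5}$$

*and the first sum has $L^p$ norm at most $C\sqrt N$. Moreover, any family $\psi$ of state-action functions with $\|\psi\|_\infty\le1$ satisfies*

$$\Big\|\sum_i\big(\psi_i(S_{i,t},A_{i,t})-y_i(\psi_i)\big)\Big\|_p\le CN\epsilon_p. \tag{6}$$

*Proof.* We have $P_i\varphi_i(s,a)=\bar P_i\varphi_i(s)+(a-\pi_i(s))\,\xi_i\varphi_i(s)$. Hence

$$L_t(\varphi)=U_t(\varphi)+R_{t-1}(\xi\varphi)+L_{t-1}(\bar P\varphi).$$

Iterating proves (5), because $|L_{t-k}(\bar P^k\varphi)|\le NB\beta^k\to0$.

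Both $U_t$ and $\xi$ vanish on constants. Conditional Hoeffding and Assumption 1 therefore give

$$\|U_t(\bar P^k\varphi)\|_p\le C\beta^k\sqrt N,\qquad \|\xi\bar P^{k}\varphi\|_\infty\le2B\beta^{k}.$$

Since $|R_t(g)|\le\|g\|_\infty|Z_t|$, it follows that $\|L_t(\varphi)\|_p\le CN\epsilon_p$. Finally, replacing each $A_{i,t}$ by $\pi_i(S_{i,t})$ changes the sum in (6) by at most $2|Z_t|$. $\square$

### 7.2 A Second-Order Estimate for Selection

**Lemma 7.2.** *Suppose Assumption 1 holds and the index is smooth. If $g_i\in\mathcal G_i$ for all $i$ and $\langle g\rangle=0$, then for $2\le p\le8$,*

$$\|\mathbb E[R_1(g)\mid X_0]\|_p\le CN\epsilon_{2p}^2,\qquad \|R_1(g)\|_p\le C\sqrt N+CN\epsilon_{2p}^2.$$

*Proof.* Define three statistics of $X_0$:

$$D_1=\sum_iP_i\pi_i(S_{i,0},A_{i,0})-M,$$

$$D_2=\sum_i\big(b_i[1](S_{i,0},A_{i,0})-y_i(b_i[1])\big),\qquad D_3=\sum_ib_i[g_i](S_{i,0},A_{i,0}).$$

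Let $D=|D_1|+|D_2|+|D_3|$. We have $y_i(P_i\pi_i)=\mu_i(\pi_i)$ and $\sum_iy_i(b_i[g_i])=0$. So (6) and Assumption 1 give $\|D\|_{2p}\le CN\epsilon_{2p}$. For the first claim it suffices to prove

$$|\mathbb E[R_1(g)\mid X_0]|\le C(1+D^2/N). \tag{7}$$

Condition on $X_0$ throughout Steps 1–3. Since $|R_1(g)|\le4N$, we may assume $|D_2|\le N/(4B)$.

The indices $I_i=\nu_i(S_{i,1})$ are independent. Put $w=1/(4B^2)$ and $J=[\tau-w,\tau+w]$. On $J$, each $I_i$ has a $B$-Lipschitz density $f_i$, and

$$\sum_if_i(u)\ge \frac NB-|D_2|-NBw\ge \frac{N}{2B}\qquad(u\in J). \tag{8}$$

Let $K(u)=\#\{i:I_i>u\}$. Let $\theta^+\ge\theta^-$ be the $M$-th and $(M+1)$-th largest indices, and write $[\cdot]$ for projection onto $J$.

*Step 1: The cutoff is close to $\tau$.* Set $\Theta=\min\{w,\max_\pm|\theta^\pm-\tau|\}$. For $0<u<w$, the event $\Theta>u$ implies $K(\tau+u)\ge M$ or $K(\tau-u)\le M$. Since $\mathbb EK(\tau)=M+D_1$, inequality (8) and Hoeffding's inequality give

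$$\mathbb P(\Theta>u)\le2\exp\Big(-\frac2N\Big(\frac{Nu}{2B}-|D_1|\Big)_+^2\Big).$$

Integrating,

$$\mathbb E\,\Theta^2\le C(N+D^2)/N^2. \tag{9}$$

*Step 2: The spacing at the cutoff is $O(1/N)$.* Let $K_{-i}$ be the count without arm $i$. For every $i$,

$$\mathbb P(K(u)=M)\le\mathbb P\big(K_{-i}(u)\in\{M-1,M\}\big).$$

Multiply by $f_i(u)$, sum over $i$, and integrate over $J$. By independence, the right side becomes the expected number of arms that have index in $J$ and exactly $M-1$ or $M$ indices above them. Ties in $J$ have probability zero, so there are at most two such arms. By (8),

$$\mathbb E\big([\theta^+]-[\theta^-]\big)=\int_J\mathbb P(K(u)=M)\,du\le\frac{4B}{N}. \tag{10}$$

*Step 3: Leave one arm out.* Let $\theta_{-i}$ be the $M$-th largest index among the arms other than $i$. It is independent of $S_{i,1}$ and belongs to $\{\theta^-,\theta^+\}$. On $\{\Theta<w\}$, almost surely $A_{i,1}=\mathbb I\{I_i>[\theta_{-i}]\}$ for all $i$. Also $\mathbb P(\Theta=w)\le\mathbb E\Theta^2/w^2$.

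Write $G_i=G^{g_i}_{i,S_{i,0},A_{i,0}}$. Independence and Taylor's formula give

$$\begin{aligned}
\mathbb E R_1(g)&=\sum_i\mathbb E\big[G_i([\theta_{-i}])-G_i(\tau)\big]+O(N\,\mathbb E\Theta^2)\\
&=\sum_iG_i'(\tau)\,\mathbb E\big([\theta_{-i}]-\tau\big)+O(N\,\mathbb E\Theta^2)\\
&=-D_3\,\mathbb E\big([\theta^+]-\tau\big)+O(1)+O(N\,\mathbb E\Theta^2).
\end{aligned}$$

The last line uses $|G_i'(\tau)|\le B$ and (10). Its first term is at most $D(\mathbb E\Theta^2)^{1/2}$ in absolute value. Now (9) proves (7).

For the second claim, note that given $X_0$, the variable $R_1(g)$ is a function of $N$ independent (state, tag) pairs. Changing one pair changes the action of at most one other arm, so it changes $R_1(g)$ by at most a constant. McDiarmid's inequality gives $\|R_1(g)-\mathbb E[R_1(g)\mid X_0]\|_p\le C\sqrt N$. $\square$

### 7.3 Proof of Part (a)

By (3),

$$g^0=r(\cdot,1)-r(\cdot,0)+\gamma\xi v^0,\qquad g^{\rm c}=1+\gamma\xi v^{\rm c}=1+\sum_{k\ge1}\gamma^k\kappa_k.$$

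By Assumption 1, $v_i^0$ and $v_i^{\rm c}$ are within $B/(1-\beta)$ of constants. Hence $g_i^0,g_i^{\rm c}\in C\mathcal G_i$.

**Smooth index.** We have $\langle g^{\rm c}\rangle=\chi(\gamma)$. Therefore $\langle g^{\lambda^\star}\rangle=0$, $|\lambda^\star|\le C$ and $g_i^{\lambda^\star}\in C\mathcal G_i$. Apply Lemma 7.2 with $p=2$ and then Lemma 6.1, using $\epsilon_4\le\epsilon_8$.

**Whittle index.** Consider the optimal single-arm Q-values for the reward $r_i-\lambda a$. Each is a supremum of affine functions of $\lambda$ with slopes in $[-1/(1-\gamma),0]$. The optimal advantage in state $s$ is therefore $1/(1-\gamma)$-Lipschitz in $\lambda$. It vanishes at $\lambda=\nu_i(s)$, and it equals $g_i^\tau(s)$ at $\lambda=\tau$ because $\pi_i$ is optimal at that price. Thus

$$|g_i^\tau(s)|\le\min\Big\{C,\ \frac{|\nu_i(s)-\tau|}{1-\gamma}\Big\}.$$

Let $\theta^+$ be the $M$-th largest index at time $1$, and now put $\Theta=\min\{1/B,|\theta^+-\tau|\}$. Every displaced arm has its index between $\tau$ and $\theta^+$, so

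$$|R_1(g^\tau)|\le\frac{C\,|Z_1|\,\Theta}{1-\gamma}.$$

Suppose $\Theta>u\ge4B^2\epsilon_8$. Then at least $M$ indices exceed $\tau+u$, or fewer than $M$ exceed $\tau-u$. By Assumptions 1 and 2, one of the two statistics $L_1(\mathbb I\{\nu>\tau\pm u\})$ has absolute value at least

$$Nu/B-2B\sqrt N\ge Nu/(2B).$$

Lemma 7.1 and Markov's inequality give $\mathbb P(\Theta>u)\le C(\epsilon_8/u)^8$, and so $\|\Theta\|_4\le C\epsilon_8$. Hölder's inequality yields $\|R_1(g^\tau)\|_2\le CN\epsilon_8^2/(1-\gamma)$. Lemma 6.1 completes the proof. $\square$

### 7.4 Proof of Part (b)

Apply (5) with $\varphi=\pi$ and use budget balance. This gives

$$Z_t=E_t+\sum_{k\ge1}R_{t-k}(\kappa_k),\qquad\text{with }\|E_t\|_8\le C\sqrt N. \tag{11}$$

Under small gain, $\|Z_0\|_8\le C\sqrt N+(1-1/B)\|Z_0\|_8$, which proves the claim. For a stable attractor we need one more lemma, proved in Appendix A.

**Lemma 7.3.** *Under the stable attractor condition, for each $\delta>0$ there are $C,c>0$ such that $\mathbb P(|Z_0|>\delta N)\le Ce^{-cN}$.*

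Since $R_t(1)=-Z_t$, equation (11) can be rewritten as

$$Z_t+\sum_{k\ge1}\langle\kappa_k\rangle Z_{t-k}=\Xi_t,\qquad \Xi_t=E_t+\sum_{k\ge1}R_{t-k}\big(\kappa_k-\langle\kappa_k\rangle\big).$$

The family $\kappa_k-\langle\kappa_k\rangle$ has zero marginal mean, and its members lie in $C\beta^k\mathcal G_i$. Lemma 7.2 gives $\|\Xi_t\|_8\le C\sqrt N+CN\epsilon_{16}^2$.

Because $|\langle\kappa_k\rangle|\le C\beta^k$, the function $\chi$ is analytic with bounded derivative on $|z|\le\beta^{-1/2}$. Hence $|\chi|\ge1/(2B)$ on a disk of radius $1+c$. By Cauchy's estimate, the Taylor coefficients $a_k$ of $1/\chi$ satisfy $\sum_k|a_k|\le C$.

The sequence $Z_t$ is bounded, so the convolution can be inverted: $Z_t=\sum_ka_k\Xi_{t-k}$. Thus, for a constant $C_1$ and every $\delta>0$,

$$\epsilon_8\le C_1\big(N^{-1/2}+\|(Z_0/N)^2\|_8\big)\le C_1\Big(N^{-1/2}+\delta\epsilon_8+\mathbb P(|Z_0|>\delta N)^{1/8}\Big).$$

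Taking $\delta=1/(2C_1)$ and applying Lemma 7.3 gives $\epsilon_8\le C/\sqrt N$. $\square$

## 8 Proofs of Theorems 2 and 3

**Proof roadmap.** Except with exponentially small probability, the only arms that deviate from $\pi$ are in state $\tilde s$. Their priced advantage is zero, which proves Theorem 2(a). On the same event, every symmetric additive function is linear in the empirical state distribution. Its fluctuations give Theorem 2(b) and Theorem 3.

Let $x_t$ be the empirical state distribution, so that $Y(x_t)$ is the empirical state-action distribution. Non-degeneracy says that $\mu$ lies in the relatively open set

$$\mathcal N=\Big\{x:\ \sum_{\nu(s)>\nu(\tilde s)}x(s)<\alpha<\sum_{\nu(s)\ge\nu(\tilde s)}x(s)\Big\}.$$

On $\mathcal N$ we have $Y(x)=xW$ and $\Psi(x)=x\Gamma$. In particular, for any function $f$,

$$\sum_if(S_{i,t},A_{i,t})=\sum_i(Wf)(S_{i,t})\qquad\text{when }x_t\in\mathcal N. \tag{12}$$

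The next lemma collects known consequences of Assumption 4; see Gast et al. [2023] and Hong et al. [2024]. We include a proof.

**Lemma 8.1.** *The matrices $\Gamma^t$ converge geometrically to $\mathbf 1\mu$. For every $\delta>0$ there are $C,c>0$ with $\mathbb P(|x_0-\mu|_1>\delta)\le Ce^{-cN}$. Also $\mathbb E|x_0-\mu|_1^2\le C/N$.*

*Proof.* The map $\Psi$ is Lipschitz and fixes $\mu$. All its trajectories remain in $\mathcal N$ after some common time. By continuity, those starting close enough to $\mu$ remain in $\mathcal N$ at all times.

Start from $x=\mu+\delta(e_s-\mu)$, where $e_s$ is the point mass at $s$ and $\delta$ is small. Then $x\Gamma^t=\Psi^t(x)\to\mu$, so $e_s\Gamma^t\to\mu$. For $\Phi=\Gamma-\mathbf 1\mu$ and $t\ge1$ we have $\Phi^t=\Gamma^t-\mathbf 1\mu\to0$. Convergence of matrix powers to zero is geometric.

Write $x_{t+1}=\Psi(x_t)+\zeta_t$. Hoeffding's inequality gives $\mathbb P(|\zeta_t|_1>u)\le Ce^{-Nu^2/2}$. Choose $t$ with $\sup_x|\Psi^t(x)-\mu|_1\le\delta/2$. Since $|x_t-\Psi^t(x_0)|_1\le C\max_{k<t}|\zeta_k|_1$, stationarity gives the tail bound.

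Finally,

$$x_{t+1}-\mu=(x_t-\mu)\Phi+\zeta_t+\big(\Psi(x_t)-x_t\Gamma\big).$$

The last term is bounded and vanishes on $\mathcal N$. Iterating into the past and taking $L^2$ norms gives the second-moment bound. $\square$

### 8.1 Proof of Theorem 2(a)

Expanding $h=Wr+\gamma WPh$ and using (4) gives

$$h=\pi\,r(\cdot,1)+(1-\pi)\,r(\cdot,0)-\lambda^\star(\pi-\alpha)+\gamma\bar Ph.$$

This is the Bellman equation for $v^{\lambda^\star}$, so $h=v^{\lambda^\star}$. Equation (4) then says that $g^{\lambda^\star}(\tilde s)=0$.

By Lemma 8.1, $h=\sum_t\gamma^t\Gamma^tWr$ is within $C$ of a constant vector, uniformly in $\gamma$. Hence $|\lambda^\star|\le C$ and $\|g^{\lambda^\star}\|_\infty\le C$.

When $x_1\in\mathcal N$, every arm outside $\tilde s$ follows $\pi$, so $R_1(g^{\lambda^\star})=0$. Therefore

$$\|R_1(g^{\lambda^\star})\|_2\le CN\,\mathbb P(x_1\notin\mathcal N)^{1/2}\le Ce^{-cN}.$$

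Lemma 6.1 completes the proof. $\square$

Since $Wq^{\lambda^\star}=h$, equation (12) and Lemma 8.1 also give $\|Q-N\mu h\|_2=O(\sqrt N)$ for fixed $\gamma$. This is the constant approximation mentioned in the introduction.

### 8.2 Proof of Theorem 2(b)

**Step 1: The limit of the local values.** Let $\mathcal Y$ be the support of $y$. By exchangeability, all $Q_i^{\rm loc}$ equal one function $q_N$ with values in $[0,1/(1-\gamma)]$. We set it to zero on pairs of probability zero. By Lemma 8.1, the law of $(S_{i,0},A_{i,0})$ tends to $y$.

Given $X_0$ and all states at time $1$, an arm in state $s'$ is active with probability $Y(x_1)(s',1)/x_1(s')$. This differs from $\pi(s')$ by a quantity that tends to zero in probability. So from each $(s,a)\in\mathcal Y$, the kernel in (1) converges to the state-action kernel of the reference policy.

The set $\mathcal Y$ is closed under this limiting kernel, because $y$ is invariant for it. Every limit point of $q_N$ therefore solves the reference Bellman equation on $\mathcal Y$. Thus $q_N\to q^0$ on $\mathcal Y$.

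**Step 2: Fluctuations.** The functions $d_N=q^{\lambda^\star}-q_N$ are uniformly bounded and converge to $-\lambda^\star q^{\rm c}$ on $\mathcal Y$. By part (a) and (12),

$$\|Q-Q^{\rm loc}\|_1=\mathbb E\Big|\sum_i(Wd_N)(S_{i,1})\Big|+o(1).$$

Given $X_0$, the summands are independent and bounded, with total variance

$$V_N=N\sum_{s,a}Y(x_0)(s,a)\operatorname{Var}_{P(\cdot\mid s,a)}(Wd_N).$$

From a pair in $\mathcal Y$, the next state lies in the support of $\mu$. On that support, $Wd_N$ uses only values of $d_N$ on $\mathcal Y$. Hence $V_N/N\to(\lambda^\star\sigma)^2$ in probability.

We use the mean central limit theorem [Goldstein, 2010]: a sum of independent centered variables $\zeta_i$ with total variance $V>0$ is within Wasserstein-1 distance $V^{-1}\sum_i\mathbb E|\zeta_i|^3$ of a centered Gaussian with variance $V$. Here that distance is at most $C$.

A Gaussian with variance $V$ and any mean has expected absolute value at least $\sqrt{2V/\pi}$. So the conditional expected absolute value of our sum is at least $\sqrt{2V_N/\pi}-C$. Fatou's lemma proves the claim. The same bound holds after subtracting any constant from $Q-Q^{\rm loc}$. $\square$

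### 8.3 Proof of Theorem 3

**Model accuracy.** By Lemma 8.1 and Markov's inequality, two events hold with probability at least $1-Ce^{-cN}$. First, $x_0\in\mathcal N$, so $\tilde s$ is identified correctly. Second, $Y(x_t)\ge y/2$ for at least half of the times $t<n$, so every pair in $\mathcal Y$ is observed at least $cNn$ times.

The successive next states observed from a fixed pair can be realized as an initial segment of an i.i.d. sequence. The maximal form of Hoeffding's inequality controls its empirical means simultaneously at all sample sizes above $cNn$. So, outside a further event of probability $\eta$,

$$\max_{(s,a)\in\mathcal Y}\big|\widehat P(\cdot\mid s,a)-P(\cdot\mid s,a)\big|_1\le\delta:=C\sqrt{\frac{\log(2/\eta)}{Nn}}.$$

**Perturbation.** Since $\mu$ has full support, the rows of $W$ are supported on $\mathcal Y$. They have $\ell_1$ norm at most $3$. Thus $\widehat\Gamma=W\widehat P$ is within $3\delta$ of $\Gamma$ in the $\ell_\infty$ operator norm.

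The condition on $Nn$ makes $\delta$ small. So $I-\gamma\widehat\Gamma$ has an inverse of norm at most $C$, and

$$\widehat h-h=\gamma(I-\gamma\widehat\Gamma)^{-1}(\widehat\Gamma-\Gamma)h$$

has norm at most $C\delta$. The function $d=\gamma(\widehat P\widehat h-Ph)$ is therefore bounded by $C\delta$ on $\mathcal Y$ and by $C$ everywhere.

Because the charges sum to zero, $\widehat Q-Q^{\lambda^\star}=\sum_id(s_i,a_i)$. By (12) and Lemma 8.1,

$$\|\widehat Q-Q^{\lambda^\star}-N\mu Wd\|_2\le C\delta\sqrt N+Ce^{-cN}.$$

Theorem 2(a) completes the proof. $\square$

## 9 Proof of Theorem 4

**Construction.** A state is a pair $(z,\nu)\in\{-1,1\}\times[0,1]$, with index $\nu$ and reward $a\nu$. Regardless of the action, the next sign $z'$ is a fresh uniform sign, and the next index satisfies

$$\mathbb P(\nu'>u\mid z,\nu)=F(u)+z\,\Delta(u),\qquad 0\le u<1.$$

The chain is stationary after two steps, and all $\kappa_k$ vanish. Both models below have $F(1/2)=1/2$. So Assumption 1 and small gain hold with $\tau=1/2$. Since actions do not affect transitions, $\nu$ is the Whittle index.

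**A bound on all additive functions.** In stationarity, the signs $z_i$ are independent and uniform, and they are independent of the current indices and actions. The products $z_iz_j$ for $i<j$ are therefore orthonormal, and they are orthogonal to every additive function. Bessel's inequality and symmetry give

$$\mathcal E^\star\ge\binom N2^{1/2}\big|\mathbb E[z_1z_2Q]\big|. \tag{13}$$

Only the reward at time $1$ depends on the signs at time $0$. That reward equals $\int_0^1\min\{K(u),M\}\,du$, where $K(u)$ counts the next indices above $u$. For any function $\phi$ on $\{0,1\}$,

$$\mathbb E\big[z\,\phi(\mathbb I\{\nu'>u\})\big]=\Delta(u)\big(\phi(1)-\phi(0)\big).$$

Apply this identity to arms $1$ and $2$. The second forward difference of $k\mapsto\min\{k,M\}$ is $-\mathbb I\{k=M-1\}$, so

$$\mathbb E[z_1z_2Q]=-\gamma\int_0^1\Delta(u)^2\,\mathbb P\big(\mathrm{Bin}(N-2,F(u))=M-1\big)\,du. \tag{14}$$

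**Part (a).** Take $F(u)=1-u$ and $\Delta(u)=u(1-u)/2$. The conditional densities are affine with values in $[1/2,3/2]$, the stationary index is uniform, and $\chi\equiv1$. Both cases of Assumption 2 therefore hold for a universal $B$. The integral in (14) is a beta integral, equal to

$$\frac14\binom{N-2}{M-1}\frac{((M+1)!)^2}{(N+3)!}=\frac{N(N+2)}{64(N-1)(N+1)(N+3)}\ge\frac1{64(N+1)}.$$

Since $\binom N2^{1/2}\ge(N+1)/3$ for $N\ge2$, inequality (13) gives $\mathcal E^\star\ge\gamma/192$.

**Part (b).** Take $F\equiv1/2$ and $\Delta\equiv1/4$ on $[0,1)$, so that $\nu\in\{0,1\}$. The integral in (14) equals

$$\frac1{16}\binom{N-2}{M-1}2^{-(N-2)}\ge \frac{c}{\sqrt N}.$$

Inequality (13) gives $\mathcal E^\star\ge c\gamma\sqrt N$. $\square$

## 10 Conclusion

For stable index policies with a regular margin, the $\sqrt N$ error of the local decomposition can be removed by charging each arm for the budget it uses. One common price reduces the error to the optimal order $O(1)$ for fully heterogeneous arms, and makes it exponentially small for homogeneous finite-state arms. The additive TD fixed point for the total reward inherits both rates.

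Our guarantees concern a single budget and are measured under the stationary law of the evaluated policy. Two natural next steps are matching policies with several resources, where the price becomes a vector, and finite-sample estimation of the price for heterogeneous arms.

## Appendix A: Proof of Lemma 7.3

We use a standard finite-horizon coupling. Start the true system and the fluid process from the same joint state, and give them the same tags. Whenever an arm has the same state and action in both, give it the same next state.

Let $H_t$ be the number of arms whose states differ at time $t$. Let $\tilde Z_t$ be the number of active fluid arms minus $M$. This is a centered sum of $N$ independent indicators.

In the true system, the number of arms above the fluid threshold differs from $M$ by at most $H_t+|\tilde Z_t|$. These arms and the active arms are both initial segments of the same ordering. So at most $H_t+|\tilde Z_t|$ true arms act differently from the threshold rule. It follows that

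$$H_{t+1}\le2H_t+|\tilde Z_t|,\qquad\text{and hence}\qquad H_t\le2^t\max_{k<t}|\tilde Z_k|.$$

Choose $t\ge1$ with $\omega_t\le\delta/4$. Then

$$|Z_t|\le H_t+\Big|\sum_i\big(\pi_i(\tilde S_{i,t})-\mathbb E\pi_i(\tilde S_{i,t})\big)\Big|+\frac{\delta N}4+B\sqrt N.$$

By Hoeffding's inequality, each of the first two terms exceeds $\delta N/4$ with probability at most $Ce^{-cN}$. The last term is at most $\delta N/4$ for large $N$, and smaller $N$ are covered by enlarging $C$. These bounds are uniform in the initial joint state. Averaging over its stationary law proves the lemma. $\square$
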